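# Reinforcement Learning with Heterogeneous Dynamics: Minimax Policy Evaluation with and without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $K$-heterogeneous Markov decision process of Chen, Song and Jordan (2022), individuals are grouped by their $Q$ function, and members of a group may have different dynamics. The benchmark in that work is an oracle that knows the groups and pools the transitions within each. We show that this oracle can be beaten by an unbounded factor, and we determine how far. For a given policy on a finite state space, we find the minimax error of estimating a group value from $N$ trajectories of length $T$. The upper and lower bounds match up to constants that do not depend on the number of states, the discount factor or the policies. Heterogeneous dynamics have the effect of adding an explicit quantity to the overlap at every state. In particular, the rate $(NT)^{-1/2}$ is attainable even if the target action is never taken at all but one state. The result also covers groups whose values agree only approximately.

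## 1 Introduction

Records of sequential decisions in medicine, education and business combine people who respond differently to the same action. Chen, Song and Jordan (2022) model such data by a $K$-heterogeneous Markov decision process (MDP). Each individual has an MDP of their own, and groups are defined by equality of value functions. The main guarantee is that a penalized criterion has a local minimizer equal to an *oracle estimator*, which knows the groups and solves one pooled Bellman equation in each.

Like estimators designed for a single MDP, this oracle needs overlap. Its variance is large when the target action is rarely taken at some states, and it is undefined when that action is never taken there. A value group, however, carries more information than its pooled transitions. If individuals $i$ and $j$ share a $Q$ function, subtracting their Bellman equations at any state-action pair $s$ gives

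$$
r_{i,s}-r_{j,s}=-\gamma\,(P_{i,s}-P_{j,s})^\top V. \tag{1}
$$

Here $r$ is the mean reward, $P$ is the law of the next state and $V$ is the common state-value function. The actions that were taken therefore reveal value differences between states, including states where the target action was never tried. The difficulty is that each $P_i$ is seen through only one trajectory.

In this paper, we determine how much of the information in (1) can be used. Let $S$ be the number of states and $\sigma^2$ a bound on the variance of the temporal difference error. Let $h(x)$ be the overlap at state $x$. For a deterministic target policy, this is the probability that the target action is taken. Let $\rho$ measure the spread of the dynamics within the group and $\varepsilon$ the spread of the values, so that $\varepsilon=0$ for an exact value group. Under the conditions of Sections 2 and 4, the minimax error is of order

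$$
\mathfrak r=\frac1{1-\gamma}\left\{\varepsilon+\sigma\sqrt{\frac{\Phi(\lambda)}{NT}}\right\}, \tag{2}
$$

where, with $\langle\cdot\rangle$ denoting the average over states,

$$
\Phi(\lambda)=\frac{\langle 1/(h+\lambda)\rangle}{\langle h/(h+\lambda)\rangle},
\qquad
\lambda=\frac{\gamma^2\rho}{1+S/(\rho T)+NT\varepsilon^2/\sigma^2}. \tag{3}
$$

The pooled oracle has the classical factor $\Phi(0)=\langle1/h\rangle$ in place of $\Phi(\lambda)$.

For example, suppose $h=1/2$ on half of the states and $h=h_0\le1/2$ on the rest. Then $\Phi(0)\asymp1/h_0$, whereas $\Phi(\lambda)\asymp1/(h_0+\lambda)$. At $h_0=0$ the pooled oracle is undefined, and for $\gamma\ge1/2$,

$$
(1-\gamma)^2\,\mathfrak r^2\asymp\frac{\sigma^2}{\rho NT}+\frac{S\sigma^2}{\rho^2NT^2}+\frac{\varepsilon^2}{\rho}. \tag{4}
$$

The first term is a parametric rate without overlap. The second shows that $N$ and $T$ are not interchangeable: for a fixed number of transitions, longer trajectories are better until $T\asymp S/\rho$. The third shows that the value can be learned to the extent that individuals differ less in their values than in their dynamics.

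Our contributions are of three kinds. On the methodological side, we give a closed-form estimator that uses the early part of each trajectory as an instrument for its late part. On the theoretical side, we prove matching finite-sample bounds under a requirement on $N$ that does not grow with $T$. On the technical side, we bound what a Markov trajectory reveals about its own random transition kernel, including when $T<S$ and most states are never revisited.

### 1.1 Related work

**Reinforcement learning with heterogeneous data.** Our starting point is Chen, Song and Jordan (2022), whose oracle applies the estimator of Shi et al. (2022) within each group. Bian et al. (2023) and Miao, Shahbaba and Qu (2025) study models in which the $Q$ function varies across individuals. Grimm et al. (2021) study distinct MDPs with equal values for the purpose of planning. To our knowledge, differences of dynamics within a value group have not been used as a source of information for policy evaluation. A related identification idea appears in inverse reinforcement learning, where several environments can determine a reward that one cannot (Cao, Cohen and Szpruch, 2021).

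**Policy evaluation under limited overlap.** For a single MDP, the efficiency bound of Kallus and Uehara (2022) and the minimax bound of Duan and Wang (2020) involve the second moment of an occupancy ratio. In our setting this moment has order $\Phi(0)$. Mehrabi and Wager (2024) show that slower rates are unavoidable when it is infinite. Mou et al. (2023) and van der Laan, Hubbard et al. (2025) weaken overlap requirements by restricting the form of the regression or $Q$ function. We leave the $Q$ function unrestricted. The last step of our estimator has the familiar doubly robust form, and shrinking the weights in such a step is an existing idea (Su et al., 2020).

**Many weak instruments.** The Bellman equation has long been read as an instrumental variable equation, with the current state and action as instrument (Bradtke and Barto, 1996; Chen and Qi, 2022). We add the identity of the individual as an instrument. Our treatment of it follows the split-sample idea of Angrist and Krueger (1995), and the second term of (4) has the form known from many-instrument asymptotics (Bekker, 1994; Chao and Swanson, 2005). The closest recent work is van der Laan, Kallus and Bibaut (2025), which develops an efficiency theory when observations are i.i.d. within each instrument level. In our problem, each residual can affect which pairs are visited afterwards. We also give a finite-sample lower bound over all estimators and determine how instrument strength, overlap and violations of the moment condition combine.

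### 1.2 Notation and organization

Functions on the state space are column vectors in $\mathbb R^S$. We write $e(x)$ for the unit vector at $x$, $\mathbb R^S_0$ for the vectors with zero sum, and

$$
\langle f\rangle=S^{-1}\sum_xf(x),\qquad \mathrm v(f)=\langle f^2\rangle-\langle f\rangle^2 .
$$

The Euclidean and spectral norms are both written $\|\cdot\|$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameter $\eta$ of Assumption 2 and, in lower bounds, on the number of actions.

Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses what remains open. The proofs are in the supplementary material.

## 2 Statistical Framework

### 2.1 Markov decision process

There are $S\ge3$ states, $M$ actions and $d=SM$ pairs $s=(x,a)$. The discount factor is $\gamma\in(0,1)$. An individual is an MDP $\mathcal M$. It specifies the law of $X_1$ and a time-homogeneous law of $(R_t,X_{t+1})$ given $s_t=(X_t,A_t)$. We write $r_s$ for the mean reward and $P_s\in\mathbb R^S$ for the law of the next state.

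Until Section 4.4 we consider one group. Its $N$ members are drawn independently from a population $G$ of MDPs. Each is observed for $T$ transitions under a Markov behavior policy $b$. Put $b_s=b(a\mid x)$, call $s$ *logged* if $b_s>0$, and let $b_{\min}$ be the smallest positive $b_s$.

The overlap with the target policy $\pi$ is

$$
h(x)=\Big\{\sum_{a:\,\pi(a\mid x)>0}\frac{\pi(a\mid x)^2}{b(a\mid x)}\Big\}^{-1}\in[0,1]. \tag{5}
$$

Thus $h(x)=0$ when $\pi$ uses an unlogged action at $x$. We assume only that $h(x)>0$ for at least one state. This is necessary, since otherwise the unlogged rewards can be changed so as to add a constant to every state value.

### 2.2 Value groups with heterogeneous dynamics

For $\theta\in\mathbb R^d$, let $\theta^\pi(x)=\sum_a\pi(a\mid x)\theta_{x,a}$. Define the temporal difference error and its individual mean by

$$
\delta_t=R_t+\gamma\theta^\pi(X_{t+1})-\theta_{s_t},\qquad
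\beta_s=r_s+\gamma P_s^\top\theta^\pi-\theta_s .
$$

**Assumption 1 (Value group).** For every $s$, $\operatorname{Var}(\delta_t\mid s_t=s,\mathcal M)\le\sigma^2$ almost surely, and $\mathbb E_G\beta_s^2\le\varepsilon^2$.

We write $V=\theta^\pi$ and estimate $V_\nu=\nu^\top V$ for a given reference distribution $\nu$. When $\varepsilon=0$, the vector $\theta$ is the $Q$ function of $\pi$ for every member of the group.

**Assumption 2 (Bounded densities).** For some $\eta\in(0,1/2]$, all entries of $\nu$, of every $P_s$ and of the law of $X_1$ lie in $[\eta/S,\,1/(\eta S)]$.

Under these two assumptions, the individual values differ from $V_\nu$ by at most $\varepsilon/\{\eta(1-\gamma)\}$ in root mean square.

**Assumption 3 (Heterogeneous dynamics).** For some $0<\rho\le1/(512d)$ and all $f\in\mathbb R^S$,

$$
\frac1S\sum_sb_s^2\operatorname{Var}_G(P_s^\top f)\ge\rho\,\mathrm v(f).
$$

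Let $\mathcal C$ be the class of pairs $(G,\theta)$ that satisfy Assumptions 1–3.

**Remark 1.** The number $\rho$ bounds an averaged intraclass correlation of the next state from below. The weight is $b_s^2$ because an individual must visit $s$ twice for this correlation to be seen. Taking $f=e(x)$ shows that Assumption 2 forces $\rho\le1/\{\eta^2(S-1)\}$. For fixed $M$, we therefore cover the whole feasible range of $\rho$ up to a constant.

Assumption 1 concerns the one policy being evaluated. This is the restriction that the policy evaluation algorithm of Chen, Song and Jordan imposes, although their definition uses the same partition for a whole policy class. The next lemma explains our choice. When actions matter, exact equality over a rich class leaves no difference between grouping by value and grouping by model.

**Lemma 1.** Suppose two MDPs have the same $Q$ function for every policy near a strictly positive policy $\pi_0$. If $Q^{\pi_0}(x,\cdot)$ is nonconstant for each $x$, then they have the same mean rewards and transition probabilities.

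## 3 Estimation

Let $L=\lfloor T/3\rfloor$. Each trajectory has an early block $I=\{1,\dots,L\}$ and a late block $I'=\{T-L+1,\dots,T\}$. For quantities indexed by pairs, a subscript $\pi$ denotes averaging over $a\sim\pi(\cdot\mid x)$. For instance, $P_\pi$ is the matrix with rows $\sum_a\pi(a\mid x)P_{x,a}^\top$.

**Algorithm 1 (Cross-block policy evaluation).** The inputs are the trajectories, $\pi$, $b$, $\nu$, $\gamma$ and $\lambda$.

1. *Pool.* For logged $s$, let $\hat r_s$ and $\hat P_s$ be the averages of $R_{i,t}$ and $e(X_{i,t+1})$ over all late visits to $s$. For unlogged $s$, let $\hat r_s=0$ and let $\hat P_s$ be uniform.

2. *Estimate value differences.* Put $\hat Y_{i,s}=\sum_{t\in I}\mathbf 1\{s_{i,t}=s\}\{e(X_{i,t+1})-\hat P_s\}$. Find $\check V\in\mathbb R_0^S$ solving
$$
\sum_{i=1}^N\sum_{t\in I'}\hat Y_{i,s_{i,t}}\Big[R_{i,t}-\hat r_{s_{i,t}}+\gamma\{e(X_{i,t+1})-\hat P_{s_{i,t}}\}^\top\check V\Big]=0. \tag{6}
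$$

3. *Move weight away from poorly covered states.* Put $\hat\mu^\top=(1-\gamma)\nu^\top(\mathrm{Id}-\gamma\hat P_\pi)^{-1}$ and $p=h/(h+\lambda)$. Set $w=\mathsf W\hat\mu$, where
$$
(\mathsf Wy)(x)=p(x)\Big\{y(x)+\frac{\langle(1-p)y\rangle}{\langle p\rangle}\Big\}. \tag{7}
$$

4. *Combine.* Return
$$
\hat V_\nu=\nu^\top\check V+\frac1{1-\gamma}\,w^\top\big(\hat r_\pi+\gamma\hat P_\pi\check V-\check V\big). \tag{8}
$$

If a step is undefined, the algorithm returns zero.

Equation (6) is a sample version of (1), and it estimates $V$ up to an additive constant. The weights $w$ sum to one, so that constant cancels in (8). They also vanish where $h=0$. If $h>0$ everywhere and $\lambda=0$, then $w=\hat\mu$ and (8) reduces to the pooled estimator on the late blocks.

## 4 Theory

### 4.1 Properties of the pooled oracle

With the indicator basis, the oracle estimator of Chen, Song and Jordan solves

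$$
\sum_{i,t}\mathbf 1\{s_{i,t}=s\}\{R_{i,t}+\gamma\tilde\theta^\pi(X_{i,t+1})-\tilde\theta_s\}=0\quad\text{for all }s,
$$

and reports $\tilde V_\nu=\nu^\top\tilde\theta^\pi$. We record a standard calculation for comparison.

**Proposition 1 (Pooled oracle).** Let Assumptions 1 and 2 hold with $\varepsilon=0$, and let all the conditional variances in Assumption 1 be at least $\sigma_0^2$. If $h>0$ everywhere, then $\sqrt{NT}(\tilde V_\nu-V_\nu)\to\mathcal N(0,\varsigma^2)$ in distribution as $N\to\infty$, where

$$
\eta^3\sigma_0^2\,\Phi(0)\le(1-\gamma)^2\varsigma^2\le\eta^{-3}\sigma^2\,\Phi(0).
$$

If $h(x)=0$ for some $x$, the pooled equations do not determine $\tilde V_\nu$.

### 4.2 Properties of the proposed estimator

Recall $\mathfrak r$ and $\lambda$ from (2) and (3), and put

$$
N_0=d^5\{\rho^{-2}+(Tb_{\min})^{-1}\}.
$$

**Theorem 1 (Upper bound).** There is a constant $C$, depending only on $\eta$, with the following property. If $N\ge CN_0$ and $T\ge C\log(1/\rho)$, then Algorithm 1 satisfies

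$$
\sup_{(G,\theta)\in\mathcal C}\Pr\big(|\hat V_\nu-V_\nu|>C\,\mathfrak r\big)\le0.05 .
$$

Unlogged pairs do not enter $N_0$, and $N_0$ decreases with $T$. The theorem thus covers many trajectories of fixed length, a fixed large number of long trajectories, and the regimes between them.

**Remark 2.** When $\varepsilon=0$ and only $N$ grows, (8) is a smooth function of averages of i.i.d. vectors with finite variance. At their expectations it equals $V_\nu$, whatever $\lambda>0$ is used. The delta method then gives asymptotically valid Wald intervals. In this case a poor choice of $\lambda$ affects only precision.

### 4.3 Minimax lower bound

**Theorem 2 (Lower bound).** There is a constant $c>0$, depending only on $\eta$ and $M$, with the following property. If $N\ge N_0$ and $\varepsilon^2\le\rho\sigma^2$, then for every $T\ge1$ and every estimator $\hat V$,

$$
\sup_{(G,\theta)\in\mathcal C}\Pr\big(|\hat V-V_\nu|\ge c\,\mathfrak r\big)\ge3/8 .
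$$

This holds even if the population law of the transition probabilities is known.

Both theorems hold for each choice of $b$, $\pi$ and $\nu$. Together with Proposition 1, they show that for exact value groups the worst-case variance of the pooled oracle exceeds the squared minimax error by a factor of order $\Phi(0)/\Phi(\lambda)$. If $h\ge\lambda$ everywhere, then $\Phi(0)/\Phi(\lambda)\le2$ and pooling is rate optimal. In the example of Section 1, the factor has order $1+\lambda/h_0$ and is unbounded.

### 4.4 Unknown groups

The gain persists when the groups must be learned, provided they are separated on the logged pairs. Suppose the $N$ individuals form $K$ groups, each satisfying Assumptions 1–3 with $\varepsilon=0$, and suppose $|R_t|\le1$. For $q$ in the cube $\mathcal Q=\{q:\|q\|_\infty\le(1-\gamma)^{-1}\}$, define

$$
\mathcal L_i(q)=\max_sb_s\big|r_{i,s}+\gamma P_{i,s}^\top q^\pi-q_s\big|,
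$$

$$
\hat{\mathcal L}_i(q)=\max_s\Big|\frac ST\sum_{t=1}^T\mathbf 1\{s_{i,t}=s\}\{R_{i,t}+\gamma q^\pi(X_{i,t+1})-q_s\}\Big|.
$$

**Corollary 1.** Suppose $\min_{\mathcal Q}(\mathcal L_i+\mathcal L_j)\ge\Delta_0$ whenever $i$ and $j$ are in different groups. Link $i$ and $j$ when $\min_{\mathcal Q}(\hat{\mathcal L}_i+\hat{\mathcal L}_j)\le\eta\Delta_0/2$. If

$$
T\ge\frac{CS^2(d+\log N)}{(1-\gamma)^2\Delta_0^2},
$$

then the links recover the partition with probability at least $0.99$. For each group that meets the conditions of Theorem 1, the bound of that theorem then holds with probability at least $0.94$, with the group size in place of $N$.

If every pair is logged, the separation condition holds with $\Delta_0=(1-\gamma)b_{\min}\min_{k\ne l}\|\theta^{(k)}-\theta^{(l)}\|_\infty$. It can also hold without overlap. This happens, for example, if two logged actions at one state have the same dynamics for each individual and their reward contrast differs between groups.

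## 5 Summary

Within a value group, differences of dynamics substitute for overlap, and (3) gives the amount. Pooling discards this information. Algorithm 1 recovers it, and Theorem 2 shows that no estimator can do better by more than a constant factor.

Several questions remain. The upper bound needs $T\gtrsim\log(1/\rho)$, and we do not know the minimax rate for shorter trajectories. We have not optimized $N_0$, and the optimal $\lambda$ uses $\rho$ and $\varepsilon/\sigma$. Our results concern one policy on a finite state space, with heterogeneity in every direction. Low-rank heterogeneity and continuous states would presumably require a spectrum in place of the single number $\rho$.

---

# Supplementary Material

Throughout, $\alpha=\sigma^2/(NT)$ and $\Phi=\Phi(\lambda)$. Sums and maxima over $s$ run over logged pairs.

## Appendix A. Proof of Theorem 1

If the theorem failed for some $\eta$, it would have a counterexample with $C=j$ for every integer $j$. It therefore suffices to take any sequence of instances along which

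$$
N/N_0\to\infty,\qquad T/\log(1/\rho)\to\infty,
$$

and to show that $\hat V_\nu-V_\nu=O_p(\mathfrak r)$. Along the sequence, $\eta$ is fixed and everything else may vary. We write $\mathbb E_N$ for the average over the $N$ trajectories.

### A.1 Visit counts and pooled averages

Put

$$
n_s=Lb_s/S,\qquad u_s=n_s+n_s^2,\qquad k_s=\sigma(Nn_s)^{-1/2}+\varepsilon .
$$

Since $\sum_sn_s=L$, $n_s\le L/S$ and $N/N_0\to\infty$,

$$
\sum_sn_s^2\le\frac{L^2}S,\quad
\sum_su_s\lesssim T^2,\quad
\sum_su_sk_s\lesssim\sqrt d\,T^2(\sqrt\alpha+\varepsilon),\quad
d^3\sum_s\frac{u_s}{Nn_s^2}\to0. \tag{A.1}
$$

For one trajectory, let $J_s$ and $J'_s$ count the visits to $s$ in $I$ and $I'$. Let $\mathcal F_t$ be generated by $\mathcal M$ and the trajectory through $s_t$. Let $\mathcal E$ be generated by $\mathcal M$ and the trajectory through $X_{L+1}$. Assumption 2 places $\Pr(s_t=s\mid\mathcal F_{t-1})$ between $\eta b_s/S$ and $b_s/(\eta S)$. Hence

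$$
\mathbb E(J_s\mid\mathcal M),\ \mathbb E(J'_s\mid\mathcal E)\in[\eta n_s,n_s/\eta],
\qquad
\mathbb E(J_s^2\mid\mathcal M),\ \mathbb E(J_s'^2\mid\mathcal E)\lesssim u_s. \tag{A.2}
$$

Given $\mathcal M$, each step of the state chain contracts total variation by the factor $1-\eta$. For $t\in I'$, there are at least $L-1$ steps from $X_{L+1}$ to $X_{t-1}$. Using the bound $1/(\eta S)$ for the last step gives

$$
|\mathbb E(J'_s\mid\mathcal E)-\mathbb E(J'_s\mid\mathcal M)|\le\kappa n_s,\qquad\kappa=(1-\eta)^{L-1}/\eta. \tag{A.3}
$$

Because $S\le1/\rho$, we have $\kappa S/\rho\to0$.

Let $\bar P_s=\mathbb E(J'_sP_s)/\mathbb EJ'_s$, and let $\bar P_s$ be uniform for unlogged $s$. These vectors satisfy the bounds of Assumption 2. Define

$$
Y_s=\sum_{t\in I}\mathbf 1\{s_t=s\}\{e(X_{t+1})-\bar P_s\},\qquad
Z_s=Y_s-\frac{\mathbb E(Y_sJ'_s)}{\mathbb EJ'_s},\qquad
F_s=\sum_{t\in I'}\mathbf 1\{s_t=s\}\delta_t,
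$$

and define $Y'_s$ like $Y_s$ with $I'$ in place of $I$. Then $\mathbb EY'_s=0$ and $\mathbb E(Z_sJ'_s)=0$. Also $\|Y_s\|\le2J_s$, $\|Y'_s\|\le2J'_s$ and $\|Z_s\|\lesssim J_s+n_s$.

Write $F_s=D_s+J'_s\beta_s$. The $D_s$ are martingale sums over disjoint sets of visits. Given $\mathcal E$, they are centered and uncorrelated, with variances $\lesssim\sigma^2n_s$.

Independence of the trajectories, (A.2) and the inequality $\sqrt{u_s/N}\le n_s$ from (A.1) now give

$$
\begin{aligned}
&\|\mathbb E_NJ'_s-\mathbb EJ'_s\|_{L^2}+\|\mathbb E_NY'_s\|_{L^2}\lesssim\sqrt{u_s/N},\\
&\|\mathbb E_N(Z_sJ'_s)\|_{L^2}+\|(\mathbb E_N-\mathbb E)(Y_sY_s'^\top)\|_{L^2}\lesssim u_s/\sqrt N,\\
&\|\mathbb E_N(J_sJ'_s)\|_{L^2}\lesssim n_s\sqrt{u_s},\qquad
\|\mathbb E_NF_s\|_{L^2}\lesssim n_sk_s,\qquad
\|\mathbb E_N(J_sF_s)\|_{L^2}\lesssim n_s\sqrt{u_s}\,k_s,
\end{aligned}\tag{A.4}
$$

where the matrix is measured in Frobenius norm. Each bound follows by conditioning on $\mathcal E$ and then on $\mathcal M$. For the last one, $J_sD_s$ is centered with second moment $\lesssim\sigma^2u_sn_s$, while $J_sJ'_s\beta_s$ has mean $O(\varepsilon n_s^2)$ and second moment $\lesssim\varepsilon^2u_s^2$.

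Set

$$
\hat e_s=\hat P_s-\bar P_s=\frac{\mathbb E_NY'_s}{\mathbb E_NJ'_s},\qquad
\hat\delta_s=\frac{\mathbb E_NF_s}{\mathbb E_NJ'_s}.
$$

By (A.1), (A.4) and Markov's inequality,

$$
\max_s\Big\{\Big|\frac{\mathbb E_NJ'_s}{\mathbb EJ'_s}-1\Big|+\|\hat e_s\|\Big\}=o_p(d^{-3/2}),
\qquad
\max_s\frac{|\hat\delta_s|}{k_s}=O_p(\sqrt d). \tag{A.5}
$$

We work on the event that $\mathbb E_NJ'_s\ge\eta n_s/2$ for all $s$, whose probability tends to one.

### A.2 Estimation of value differences

**Lemma 2.** Equation (6) has a unique solution with probability tending to one. Let $\Delta=\check V-(V-\langle V\rangle\mathbf 1)$. For any deterministic $\varphi\in\mathbb R^S_0$,

$$
\varphi^\top\Delta=O_p\big(\|\varphi\|\sqrt{S\alpha/\lambda}\big),\qquad
\|\Delta\|=O_p\big(S\sqrt{\alpha/\lambda}\big).
$$

*Proof.* All matrices in this proof act on $\mathbb R^S_0$. Since $R_t+\gamma V(X_{t+1})=\delta_t+\theta_{s_t}$, equation (6) is $\gamma\hat B\Delta=-\hat\psi$, where

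$$
\hat B=\sum_s\mathbb E_N\big[(Y_s-J_s\hat e_s)(Y'_s-J'_s\hat e_s)^\top\big],\qquad
\hat\psi=\sum_s\mathbb E_N\big[(Y_s-J_s\hat e_s)(F_s-J'_s\hat\delta_s)\big].
$$

Define

$$
B=\sum_s\mathbb E(Y_sY_s'^\top),\qquad
\psi=\sum_s\mathbb E_N(Z_sF_s),\qquad
\Gamma=\sum_sn_s^2\,\mathbb E\big[(P_s-\bar P_s)(P_s-\bar P_s)^\top\big].
$$

Fix $f\in\mathbb R_0^S$ and put $\zeta_s=(P_s-\bar P_s)^\top f$. Assumption 2 gives $\zeta_s^2\lesssim\mathrm v(f)$. Assumption 3 gives

$$
f^\top\Gamma f=\sum_sn_s^2\,\mathbb E\zeta_s^2\ge\frac{L^2\rho}S\,\mathrm v(f)=\frac{L^2\rho}{S^2}\|f\|^2. \tag{A.6}
$$

*Step I: the matrix.* We have $\mathbb E(f^\top Y_s\mid\mathcal M)=\mathbb E(J_s\mid\mathcal M)\zeta_s$. Together with (A.3), this yields

$$
\mathbb E(f^\top Y_s\,J'_s\mid\mathcal M)=\mathbb E(J_s\mid\mathcal M)\,\mathbb E(J'_s\mid\mathcal M)\,\zeta_s+O(\kappa n_s^2\|f\|). \tag{A.7}
$$

Also $\mathbb E(f^\top Y'_s\mid\mathcal E)=\mathbb E(J'_s\mid\mathcal E)\zeta_s$. Since $\kappa S/\rho\to0$, it follows that eventually

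$$
f^\top Bf\ge\eta^2f^\top\Gamma f-O(\kappa T^2\|f\|^2/S)\ge\tfrac12\eta^2f^\top\Gamma f .
$$

Thus $A=\Gamma^{-1/2}B\Gamma^{-1/2}$ satisfies $\|A^{-1}\|\le2/\eta^2$.

The terms of $\hat B$ that contain $\hat e_s$ have norm

$$
\lesssim\|\hat e_s\|\,\mathbb E_N(J_sJ'_s)\lesssim n_s^{-1}\|\mathbb E_NY'_s\|\,\mathbb E_N(J_sJ'_s).
$$

By (A.4) and Cauchy–Schwarz, the last expression has mean $\lesssim u_s/\sqrt N$. Hence $\|\hat B-B\|=O_p(T^2/\sqrt N)$. For $\hat A=\Gamma^{-1/2}\hat B\Gamma^{-1/2}$, we conclude from (A.6) that $\hat A$ is invertible with probability tending to one, and

$$
\|\hat A^{-1}-A^{-1}\|=O_p\Big(\frac{S^2}{\rho\sqrt N}\Big)=o_p(S^{-1/2}). \tag{A.8}
$$

*Step II: the leading term.* Let

$$
\Lambda^2=\frac{T^2}S\Big\{\alpha\Big(1+\frac S{\rho T}\Big)+\varepsilon^2\Big\}=\frac{T^2\gamma^2\rho\,\alpha}{S\lambda}.
$$

We claim that

$$
\mathbb E(f^\top\psi)^2\lesssim\Lambda^2\,f^\top\Gamma f. \tag{A.9}
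$$

The difference $f^\top Y_s-J_s\zeta_s$ is a martingale sum with second moment $\lesssim n_s\mathrm v(f)$. Therefore

$$
\mathbb E(f^\top Z_s)^2\lesssim\mathbb E(f^\top Y_s)^2\lesssim n_s^2\,\mathbb E\zeta_s^2+n_s\mathrm v(f).
$$

By (A.1) and (A.6), the part of $f^\top\psi$ that involves the $D_s$ has second moment

$$
\lesssim\frac{\sigma^2}N\sum_s\{n_s^3\,\mathbb E\zeta_s^2+n_s^2\mathrm v(f)\}
\le\frac{\sigma^2}N\Big(\frac TS+\frac1\rho\Big)f^\top\Gamma f .
$$

The remaining part is $\sum_s\mathbb E_N(f^\top Z_sJ'_s\beta_s)$. Apply (A.7) both to $Y_s$ and to the constant subtracted in $Z_s$. The mean of this part is then, in absolute value,

$$
\lesssim\varepsilon\sum_sn_s^2\{(\mathbb E\zeta_s^2)^{1/2}+\kappa\|f\|\}
\lesssim\frac{\varepsilon T}{\sqrt S}(f^\top\Gamma f)^{1/2}.
$$

Its standard deviation is $\lesssim\varepsilon\|f\|\sum_su_s/\sqrt N$. This obeys the same bound by (A.6), because $N\ge S^3/\rho$. The claim follows.

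*Step III: the remainder.* Since $\mathbb E_N(F_s-J'_s\hat\delta_s)=0$, we may replace $Y_s$ by $Z_s$ in $\hat\psi$. Hence

$$
\hat\psi-\psi=-\sum_s\Big\{\mathbb E_N(Z_sJ'_s)\,\hat\delta_s+\hat e_s\,\mathbb E_N(J_sF_s)-\hat e_s\,\mathbb E_N(J_sJ'_s)\,\hat\delta_s\Big\}.
$$

Bound $\hat\delta_s$ by (A.5), and bound the other factors by (A.4) and Cauchy–Schwarz. This gives

$$
\|\hat\psi-\psi\|=O_p\Big(\sqrt{d/N}\sum_su_sk_s\Big)=O_p\big(dT^2(\sqrt\alpha+\varepsilon)/\sqrt N\big).
$$

By (A.6), $\|\Gamma^{-1/2}(\hat\psi-\psi)\|=O_p(\Lambda\,dS^{3/2}/\sqrt{\rho N})=o_p(\Lambda)$.

*Step IV: conclusion.* Put $z=\Gamma^{-1/2}\hat\psi$. Steps II and III give $\|z\|=O_p(\sqrt S\Lambda)$, and $y^\top z=O_p(\|y\|\Lambda)$ for deterministic $y$. Now

$$
-\gamma\Delta=\Gamma^{-1/2}A^{-1}z+\Gamma^{-1/2}(\hat A^{-1}-A^{-1})z .
$$

Both assertions follow from (A.8) and $\|\Gamma^{-1/2}\|\Lambda\lesssim\gamma\sqrt{S\alpha/\lambda}$. ∎

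### A.3 The combined estimator

Wherever $h>0$, we have $\hat r_\pi+\gamma\hat P_\pi V-V=\hat\delta_\pi$. Elsewhere $w=0$. Since (8) is unchanged when a constant is added to $\check V$,

$$
(1-\gamma)(\hat V_\nu-V_\nu)=w^\top\hat\delta_\pi+\hat\varphi^\top\Delta,
\qquad
\hat\varphi^\top=(\hat\mu-\mathsf W\hat\mu)^\top(\mathrm{Id}-\gamma\hat P_\pi). \tag{A.10}
$$

Note that $\lambda\Phi=\langle1-p\rangle/\langle p\rangle$. The map $\mathsf W$ is linear and preserves sums. Because $0\le p\le1$, it satisfies

$$
|\mathsf Wy|\le\|y\|_\infty\frac p{\langle p\rangle},\qquad
\|y-\mathsf Wy\|^2\le2S\|y\|_\infty^2\Big\{\langle1-p\rangle+\frac{\langle1-p\rangle^2}{\langle p\rangle}\Big\}=2S\|y\|_\infty^2\,\lambda\Phi. \tag{A.11}
$$

Define $\mu$ and $\varphi$ like $\hat\mu$ and $\hat\varphi$, with $\bar P$ in place of $\hat P$. Then $\|\mu\|_\infty\le1/(\eta S)$ and $\varphi\in\mathbb R_0^S$. Let $\iota=S\max_s\|\hat e_s\|$, which is $o_p(d^{-1/2})$ by (A.5). We have

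$$
(\hat\mu-\mu)^\top=\gamma\hat\mu^\top(\hat P_\pi-\bar P_\pi)+\gamma(\hat\mu-\mu)^\top\bar P_\pi .
$$

Contraction in total variation gives $\|\hat\mu-\mu\|_1\le\iota/\eta$. The same identity then gives $\|\hat\mu-\mu\|_\infty\lesssim\iota/S$.

*The second term of (A.10).* We have $\|\bar P_\pi\|\le1/\eta$ and $\|\hat P_\pi-\bar P_\pi\|\le\iota$. By (A.11),

$$
\|\varphi\|\lesssim\sqrt{\lambda\Phi/S},\qquad
\|\hat\varphi-\varphi\|=o_p(d^{-1/2})\sqrt{\lambda\Phi/S}.
$$

The two parts of Lemma 2 now give $\hat\varphi^\top\Delta=O_p(\sqrt{\alpha\Phi})$.

*The first term of (A.10).* Write it as $\sum_s\hat c_s\,\mathbb E_NF_s/\mathbb EJ'_s$, and define

$$
\hat c_s=w(x)\pi(a\mid x)\frac{\mathbb EJ'_s}{\mathbb E_NJ'_s},\qquad
c_s=(\mathsf W\mu)(x)\pi(a\mid x),\qquad
\bar c_s=\frac{p(x)\pi(a\mid x)}{S\langle p\rangle}.
$$

By (A.5) and (A.11), $|c_s|\lesssim\bar c_s$ and $|\hat c_s-c_s|\le o_p(d^{-1/2})\bar c_s$ uniformly in $s$. Moreover $\sum_s\bar c_s=1$. Where $h>0$, we have $p^2/h=p(1-p)/\lambda$. Hence (5) and Jensen's inequality give

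$$
\sum_s\frac{\bar c_s^2}{n_s}=\frac{\langle p(1-p)\rangle}{L\lambda\langle p\rangle^2}\le\frac{\langle1-p\rangle}{L\lambda\langle p\rangle}=\frac\Phi L .
$$

The $D_s$ are uncorrelated, so $\sum_sc_s\mathbb E_ND_s/\mathbb EJ'_s$ has second moment $\lesssim\alpha\Phi$. By Cauchy–Schwarz, $\sum_s\bar c_s|\mathbb E_ND_s|/\mathbb EJ'_s=O_p(\sqrt{d\alpha\Phi})$. Replacing $c_s$ by $\hat c_s$ therefore costs $o_p(\sqrt{\alpha\Phi})$. Finally, $\mathbb E(J'_s|\beta_s|)\lesssim n_s\varepsilon$, so the terms $J'_s\beta_s$ contribute $O_p(\varepsilon)$.

Thus (A.10) is $O_p(\varepsilon+\sqrt{\alpha\Phi})$, which proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We use the following consequence of the inequality of Brascamp and Lieb (1976). If a density on a convex body is proportional to $\exp\{-\|\xi\|^2/2-\Psi(\xi)\}$ with $\Psi$ convex, then its covariance matrix is at most the identity.

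### B.1 Two populations

**Dynamics.** Both populations have the same law of dynamics. Let $\tau^2=32d\rho\le1/16$. For $s=(x,a)$ and $y\ne x$, draw independent standard normal variables $\xi_{s,y}$ conditioned to lie in $[-1,1]$. Their variance is between $1/4$ and $1$. With $\bar\xi_s$ their average over $y$, put

$$
P^*_s(y)=\frac{1+\tau(\xi_{s,y}-\bar\xi_s)}S\quad(y\ne x),\qquad P^*_s(x)=\frac1S .
$$

The initial state is uniform. At each step, toss a fair coin $C_t$. Draw $X_{t+1}$ uniformly if $C_t=0$, and from $P^*_{s_t}$ if $C_t=1$. The entries of $P^*_s$ lie in $[1/(2S),3/(2S)]$, so Assumption 2 holds.

Let $f^{(x)}$ be the restriction of $f$ to the states other than $x$, centered to have zero sum. Then

$$
P_s^\top f-\langle f\rangle=\frac\tau{2S}\,\xi_s^\top f^{(x)},\qquad
\|f^{(x)}\|^2=S\,\mathrm v(f)-\frac S{S-1}\{f(x)-\langle f\rangle\}^2. \tag{B.1}
$$

For $S\ge3$, the average of $\|f^{(x)}\|^2$ over $x$ is at least $S\,\mathrm v(f)/2$. Also $\sum_ab(a\mid x)^2\ge1/M$. The left side of Assumption 3 is therefore at least $\tau^2\mathrm v(f)/(32d)=\rho\,\mathrm v(f)$.

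**Values.** Let $c_1>0$ be a small constant depending only on $M$. Let $g$ be the positive multiple of $1/(h+\lambda)$ for which

$$
\langle hg^2\rangle+\lambda\,\mathrm v(g)=c_1\alpha. \tag{B.2}
$$

For $g=1/(h+\lambda)$, the left side equals $\langle g\rangle-\lambda\langle g\rangle^2=\langle g\rangle^2/\Phi$. By homogeneity, our choice has $\langle g\rangle^2=c_1\alpha\Phi$. Put $V=g+\gamma(1-\gamma)^{-1}\langle g\rangle\mathbf 1$. Then $V\ge0$, $V-\gamma\langle V\rangle\mathbf 1=g$, and

$$
\nu^\top V\ge\eta\langle V\rangle=\frac{\eta\sqrt{c_1\alpha\Phi}}{1-\gamma}. \tag{B.3}
$$

For logged pairs, set $m_{x,a}=g(x)h(x)\pi(a\mid x)/b(a\mid x)$. Choose $m$ on the unlogged pairs so that $m^\pi=g$. This equation is automatic where $h>0$. It can be arranged where $h=0$, because $\pi$ uses an unlogged action there. At every state, $\sum_ab(a\mid x)m_{x,a}^2=h(x)g(x)^2$.

Let $\theta_s=m_s+\gamma\langle V\rangle$, so that $\theta^\pi=V$. The Bellman equation holds exactly when the mean reward is $m_s+\zeta_s$, where now $\zeta_s=-\gamma(P_s^\top g-\langle g\rangle)$. By (B.1),

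$$
\mathbb E\zeta_s=0,\qquad
\mathbb E\zeta_s^2\le8M\rho\gamma^2\mathrm v(g),\qquad
\zeta_s^2\le\tau^2\gamma^2\mathrm v(g)/4. \tag{B.4}
$$

**Rewards.** We distinguish two cases and apply (B.2) and (3) in each.

- *Case I:* $\varepsilon^2\le\alpha\{1+S/(\rho T)\}$. Set $r_s=m_s+\zeta_s$, so that $\beta_s=0$. In this case
$$
\gamma^2\mathrm v(g)\le\frac{2c_1\alpha}\rho\Big(1+\frac S{\rho T}\Big). \tag{B.5}
$$
- *Case II:* $\varepsilon^2>\alpha\{1+S/(\rho T)\}$. Set $r_s=m_s$, so that $\beta_s=-\zeta_s$. Here $\gamma^2\mathrm v(g)\le2c_1\varepsilon^2/\rho$, and (B.4) gives $\mathbb E\beta_s^2\le\varepsilon^2$ for small $c_1$.

In both cases, the hypotheses of the theorem give $\gamma^2\mathrm v(g)\le4c_1\sigma^2$. For logged $s$, they also give $m_s^2\le Sc_1\alpha/b_{\min}\le c_1\sigma^2$. Hence $|r_s|\le\sigma/4$ on logged pairs when $c_1$ is small.

At a logged pair, let $R_t=0$ if $C_t=1$. If $C_t=0$, let $R_t\in\{-\sigma/2,\sigma/2\}$ have mean $2r_{s_t}$, independently of $X_{t+1}$. The conditional standard deviation of $\delta_t$ is then at most $\sigma/2+\gamma\sqrt{2\mathrm v(g)}\le\sigma$. At an unlogged pair, let $R_t=\theta_s-\gamma V(X_{t+1})$ in both cases, so that $\delta_t=0$.

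This defines $(G_1,\theta)\in\mathcal C$. The same construction with $g=0$ and $m=0$ defines $(G_0,0)\in\mathcal C$.

### B.2 What a trajectory reveals about its own dynamics

Reveal the coins to the statistician, which can only make the populations easier to distinguish. Let $\mathcal H_t$ be generated by the states, actions and coins through $X_{t+1}$. Their joint law with $\xi$ is the same in both populations. Define

$$
U_{s,t}=\mathbb E(\zeta_s\mid\mathcal H_t),\qquad
K_{s,t}=\sum_{j\le t}\mathbf 1\{s_j=s,\ C_j=0\}.
$$

**Lemma 3.** $\displaystyle\sum_s\mathbb E(K_{s,T}U_{s,T}^2)\lesssim T\rho\min\{1,\rho T/S\}\,\gamma^2\mathrm v(g)$.

*Proof.* Put $q_s=2b_s/S$, so that $\sum_sq_s=2$ and $\sum_sq_s^2\le4/S$. Given the history before $X_t$ is drawn, with or without $\xi$, the probability that $s_t=s$ is at most $q_s$. Jensen's inequality therefore gives

$$
\mathbb E(K_{s,T}U_{s,T}^2)\le\mathbb E(K_{s,T}\zeta_s^2)\le Tq_s\,\mathbb E\zeta_s^2 .
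$$

By (B.4), this proves the bound with the first term of the minimum.

For the second term, fix $s=(x,a)$ and drop it from the subscripts of $U$ and $K$. Given $\mathcal H_t$, the vectors $\xi_{s'}$ are independent. The density of $\xi_s$ is proportional to its prior density times a product of positive affine functions. Its covariance is thus at most the identity, by Brascamp–Lieb.

The martingale $U_t$ starts at zero. It moves only if $s_t=s$, $C_t=1$ and $X_{t+1}=y\ne x$, and its increment is then

$$
\frac{\operatorname{Cov}\{\zeta_s,P^*_s(y)\mid\mathcal H_{t-1}\}}{\mathbb E\{P^*_s(y)\mid\mathcal H_{t-1}\}} .
$$

By (B.1) and the covariance bound, the vector of numerators has norm at most $\gamma\tau^2\|g^{(x)}\|/(2S^2)$. Each denominator is at least $1/(2S)$. Given $\mathcal H_{t-1}$ and $s_t=s$, the increment therefore has second moment at most

$$
\omega:=\frac{\gamma^2\tau^4\mathrm v(g)}{2S^2}=512M^2\rho^2\gamma^2\mathrm v(g).
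$$

In particular, $\mathbb EU_t^2\le tq_s\omega$.

The processes $K$ and $U$ never move at the same step. Consequently,

$$
\mathbb E(K_tU_t^2)-\mathbb E(K_{t-1}U_{t-1}^2)
=\mathbb E\{K_{t-1}(U_t-U_{t-1})^2\}+\mathbb E\{(K_t-K_{t-1})U_{t-1}^2\}.
$$

Both terms vanish at $t=1$, so let $t\ge2$. Since $K_{t-1}$ is determined before $X_t$ is drawn, the first term is at most

$$
\omega\,\mathbb E(K_{t-1}\mathbf 1\{s_t=s\})\le(t-1)q_s^2\omega .
$$

On the event $s_t=s$, the preceding transition ended at $x$, so $U_{t-1}=U_{t-2}$. The second term is thus at most $q_s\mathbb EU_{t-2}^2\le(t-1)q_s^2\omega$.

Summing over $t$ gives $\mathbb E(K_TU_T^2)\le T^2q_s^2\omega$. Summing over $s$ completes the proof. ∎

### B.3 The two populations cannot be distinguished

Under $G_0$, the signs of the nonzero rewards are independent and fair given $\mathcal H_T$ and $\xi$. The likelihood ratio of one trajectory is the average of

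$$
\prod_{t:\,C_t=0}\{1+4\operatorname{sign}(R_t)\,r_{s_t}(\xi)/\sigma\}
$$

over the law of $\xi$ given $\mathcal H_T$. Let $\xi$ and $\xi'$ be conditionally independent draws from that law. Squaring and averaging over the signs shows that the chi-square divergence of one trajectory satisfies

$$
1+\chi^2=\mathbb E\prod_{t:\,C_t=0}\Big\{1+\frac{16}{\sigma^2}\,r_{s_t}(\xi)\,r_{s_t}(\xi')\Big\}. \tag{B.6}
$$

Expand the product. In Case I, the terms of degree one sum to

$$
\frac{16}{\sigma^2}\sum_s\mathbb E\{K_{s,T}(m_s+U_{s,T})^2\}
\lesssim\frac T{\sigma^2}\Big[\langle hg^2\rangle+\rho\min\{1,\rho T/S\}\,\gamma^2\mathrm v(g)\Big]
\lesssim\frac{c_1}N,
$$

by Lemma 3, (B.2) and (B.5). In Case II, the term $U_{s,T}$ is absent and the same final bound holds.

For the higher terms, put $\Upsilon=16T\sigma^{-2}\sum_sq_s\sup_\xi r_s(\xi)^2$. By successive conditioning, the terms of degree $k$ sum to at most $\binom Tk(\Upsilon/T)^k\le\Upsilon^k/k!$. In Case I, (B.2), (B.4) and (B.5) give

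$$
\Upsilon\lesssim\frac{c_1}N\Big\{1+d\Big(1+\frac S{\rho T}\Big)\Big\}\lesssim\frac{c_1d^2}{\rho N}\le\frac{c_1}{\sqrt N}.
$$

In Case II, $\Upsilon\lesssim c_1/N$. For small $c_1$, the terms of degree at least two therefore sum to at most $\Upsilon^2\lesssim c_1^2/N$.

It follows that $\chi^2\lesssim c_1/N$. Choose $c_1$ so that $(1+\chi^2)^N-1\le1/4$. The laws of the two samples are then within $1/4$ in total variation. Their targets differ by at least the quantity in (B.3). By Le Cam's two-point argument, every estimator errs by at least half that quantity, with probability at least $3/8$, under one of the two populations.

Finally, $(G_0,0)$ and $(G_0,\varepsilon(1-\gamma)^{-1}\mathbf 1)$ both belong to $\mathcal C$. They generate the same data, and their targets differ by $\varepsilon/(1-\gamma)$. Taking the larger of the two lower bounds proves the theorem. ∎

## Appendix C. Remaining Proofs

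**Proof of Lemma 1.** Starting from $\pi_0$, move probability from action $a'$ to action $a$ at state $x$. The derivative of the state-value function in this direction is

$$
\{Q^{\pi_0}(x,a)-Q^{\pi_0}(x,a')\}\,(\mathrm{Id}-\gamma P_{\pi_0})^{-1}e(x).
$$

By hypothesis, these derivatives span $\mathbb R^S$. Differentiating (1) shows that the difference of the two transition vectors at any $s$ is orthogonal to all of them, so it is zero. Equation (1) then gives equality of the mean rewards. ∎

**Proof of Proposition 1.** Suppose $h>0$ everywhere. Once every logged pair has been observed, $\tilde V_\nu$ is the value of $\pi$ in the pooled empirical MDP. Let $\tilde\mu$ be the normalized discounted state occupancy of that MDP, and let $\tilde\delta_s$ be the average of $\delta_{i,t}$ over the visits to $s$. Subtracting Bellman equations gives

$$
(1-\gamma)(\tilde V_\nu-V_\nu)=\sum_s\tilde\mu(x)\,\pi(a\mid x)\,\tilde\delta_s .
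$$

The vector $\tilde\mu$ converges in probability to some $\mu$ with entries in $[\eta/S,1/(\eta S)]$. The residual sums at different pairs are centered and uncorrelated. The central limit theorem across trajectories therefore gives a normal limit with

$$
(1-\gamma)^2\varsigma^2=\sum_s\frac{\mu(x)^2\pi(a\mid x)^2\sigma_s^2}{f_s}.
$$

Here $\sigma_s^2\in[\sigma_0^2,\sigma^2]$ is the visit-weighted residual variance, and $f_s\in[\eta b_s/S,\,b_s/(\eta S)]$ is the expected frequency of $s$. The bounds follow from (5).

Now suppose $\pi$ uses an unlogged pair. Complete the empirical MDP arbitrarily at the unobserved pairs. The $Q$ function of every completion solves the pooled equations. Its value is strictly increasing in the reward assigned to that unlogged pair, so $\tilde V_\nu$ is not determined. ∎

**Proof of Corollary 1.** Fix $i$, $s$ and $q\in\mathcal Q$. The $t$-th summand in $\hat{\mathcal L}_i(q)$ is bounded by $3/(1-\gamma)$ and is $\mathcal F_{t+1}$-measurable. Replacing each summand by its conditional mean given $\mathcal F_{t-1}$ turns the normalized sum into

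$$
b_s\,(r_{i,s}+\gamma P_{i,s}^\top q^\pi-q_s)
$$

times a factor in $[\eta,1/\eta]$.

The replacement errors are martingale differences along the odd times and along the even times. They are affine in $q$, so it suffices to control them at the $2^d$ vertices of $\mathcal Q$. By Azuma's inequality and a union bound, with probability at least $0.99$ the normalized error is

$$
\lesssim\frac S{1-\gamma}\sqrt{\frac{d+\log N}T}
$$

for all $i$, $s$ and $q$. For large $C$, this is at most $\eta\Delta_0/8$.

On this event, two members of one group satisfy $\hat{\mathcal L}_i+\hat{\mathcal L}_j\le\eta\Delta_0/4$ at their common $Q$ function, which lies in $\mathcal Q$. Members of different groups satisfy $\hat{\mathcal L}_i+\hat{\mathcal L}_j\ge3\eta\Delta_0/4$ throughout $\mathcal Q$. The partition is therefore recovered. Applying Theorem 1 to each true group and taking a union bound with this event gives the last assertion. ∎
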